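\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\rev}{\mathbf{r}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\orat}{\OO\textup{-rating}}
\newcommand{\prat}{\PP\textup{-rating}}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\Val}{\mathit{Val}}

\begin{document}

\title{Bribery in network-based rating:\\ a proof without influence weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the personalised rating system of Grandi and Turrini, each customer of a service is shown the average evaluation in his or her neighbourhood of a social network. Their main guarantee is that, if all customers vote and all their placements on the network are equally likely, no bribe gives the service provider a positive expected gain. We prove this in a few lines from the definitions, with no influence weights, double counting or decomposition of strategies. The reason is that a neighbourhood is a random sample of the customers, so its expected rating is the global one. The same argument gives the expected gain from bribing existing voters when some customers abstain, provided that the placement is uniform among those in which everyone sees a voter.
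\end{abstract}

\section{Introduction}

Suppose that a restaurant owner wants to buy a better review, on a platform where every customer votes and sees only the average vote in his or her circle of friends. The owner has no idea who is friends with whom. One way to assess the bribe is to ask whom the recipient will influence, and by how much. The answer depends on the recipient's friends, and on how many friends each of them has. An easier way is to stand at a fixed node of the network and ask whose opinions will arrive there. They are the opinions of random customers, whatever the network looks like.

\citet{GT16} take the first route to show that such an owner cannot expect to profit. Their paper labels no result as a theorem. We take this one (their Proposition~10 and Corollary~11, in the arXiv numbering) as the main theorem, since it is the bribery-proofness in expectation announced in their abstract. Here we prove it by the second route.

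\medskip
\noindent\textbf{Our contribution} Theorem~\ref{thm:main} gives the exact expected revenue of every strategy on every network, when all customers vote and are placed uniformly at random. Its proof uses only linearity of expectation and can be read directly after Section~\ref{sec:basic}. The original proof is elementary too, but it passes through a measure of influence and three facts about it, none of which we need.

Three complements follow the same plan of working directly with averages. We give a short derivation of the optimal bribes against the global average, on continuous or evenly spaced scales. We extend the sampling argument to non-voters, for strategies that pay only existing voters, which addresses a question in Section~4.4 of \citet{GT16}. Finally we show that, with at least three customers, all voting, the one property of the owner's beliefs used in our proof is necessary for a guarantee on all networks and evaluations.

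\medskip
\noindent\textbf{Related research lines} We draw on two bodies of work.

\begin{description}
\item[Bribery in rating systems] The model, the main theorem and the description of optimal bribes against the global average are due to \citet{GT16}. Theirs is the only earlier proof of the theorem known to us, and our comparison is with that text. \citet{GST18a,GST18b} continue the study and establish NP-completeness for bribery on a known network. \citet{SRBC20} analyse bribery in reputation-weighted rankings. \citet{Z19} consider competing sellers, and their Proposition~5 compares numbers of raters much as our Proposition~\ref{prop:greedy} does.

\item[Survey sampling] The idea behind our proof is classical: the mean of a simple random sample is an unbiased estimate of the population mean. The conditioning that we use for non-voters is likewise standard for means over subpopulations. Both can be found in \citet[Chapter~2]{C77}. We claim only their application to this model, and we prove what we use.
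\end{description}

\noindent\textbf{Paper structure} Section~\ref{sec:basic} recalls the model and Section~\ref{sec:objective} treats the global average. Section~\ref{sec:personalised} proves the main theorem and then admits non-voters. Section~\ref{sec:boundaries} determines the beliefs for which the guarantee survives, and Section~\ref{sec:conclusions} concludes.

\section{Basic setup}\label{sec:basic}

The model is that of \citet{GT16}. Our notation separates the customers from the nodes they occupy.

\subsection{Customers and positions}

Let $C$ be a set of $n\geq 1$ \emph{customers}. A \emph{network} is an undirected graph on a set of $n$ \emph{positions}, and $N(p)$ consists of the position $p$ and those adjacent to it. A \emph{placement} is a bijection $\rho$ from positions to customers. We call $\rho(p)$ the \emph{occupant} of $p$.

The scale $\Val\subseteq[0,1]$ contains $0$ and $1$ and is closed under addition truncated at $1$. An \emph{evaluation} is a map $\eval:C\to\Val\cup\{*\}$, where $*$ marks an abstention. The customers who do not abstain form the set $V\neq\emptyset$ of \emph{voters}.

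\subsection{Global and local ratings}

The \emph{objective rating}, and the \emph{personalised rating} shown at position $p$, are
\[
\orat(\eval)=\avg_{c\in V}\eval(c),\qquad
\prat_\rho(p,\eval)=\avg_{\substack{q\in N(p)\\ \rho(q)\in V}}\eval(\rho(q)).
\]
The model requires every neighbourhood to contain a voter, so that these averages exist. We call a placement \emph{admissible} if it meets this requirement for the initial evaluation. When $V=C$ all placements are admissible.

\subsection{Strategies and revenue}

The owner's income is the sum of the ratings shown to the $n$ customers. The income before any bribe is the owner's \emph{budget}.

\begin{definition}
A \emph{strategy} is a map $\sigma:C\to\Val$ whose \emph{cost} $|\sigma|=\sum_c\sigma(c)$ is within the budget. It moves the evaluation of a voter $c$ to
\[
\eval^\sigma(c)=\min\{1,\eval(c)+\sigma(c)\}.
\]
A non-voter $c$ takes the evaluation $\sigma(c)$ if $\sigma(c)>0$, and otherwise still abstains. The strategy is \emph{efficient} if $\eval(c)+\sigma(c)\leq 1$ for all $c\in V$, and \emph{voter-only} if it vanishes outside $V$.
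\end{definition}

\begin{definition}
The \emph{revenue} of $\sigma$ is the change in income less the cost:
\begin{align*}
\rev_\OO(\sigma)&=n\,\orat(\eval^\sigma)-n\,\orat(\eval)-|\sigma|,\\
\rev_\PP(\sigma)&=\sum_p\prat_\rho(p,\eval^\sigma)-\sum_p\prat_\rho(p,\eval)-|\sigma|.
\end{align*}
A system is \emph{bribery-proof} if no strategy has positive expected revenue.
\end{definition}

The owner knows $\eval$ and fixes $\sigma$ without seeing $\rho$. For $V=C$, we say that \emph{positions are unknown} if $\rho$ is uniform over all placements. The \emph{network is unknown} if it is drawn from an arbitrary distribution and, given the network, $\rho$ is uniform.

\medskip
\noindent\textbf{Discussion} Under $\prat$ the budget may depend on $\rho$. This causes no difficulty, as our formulas for expected revenue never use the budget constraint. Whenever we exhibit a profitable strategy, it is affordable under every admissible placement.

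\section{Bribes under $\orat$}\label{sec:objective}

The objective rating is our benchmark. The proof of the main theorem does not depend on this section.

\subsection{All vote}

If $V=C$, the income $n\,\orat(\eval)$ is the sum of the evaluations. A bribe raises this sum by at most its cost, so $\orat$ is bribery-proof.

\subsection{Non-voters}

Let $m=|V|<n$, and let $\Val$ be $[0,1]$ or $\{0,\frac1k,\dots,1\}$. Write $b$ for the budget, rounded down to a multiple of $\frac1k$ in the second case, and put
\[
D=\sum_{c\in V}(1-\eval(c)),\qquad T=\min\{b,D\}.
\]
A strategy is \emph{greedy} if it is efficient, voter-only and of cost $T$. One is obtained by raising the voters' evaluations in turn until $T$ is spent. On these scales, a single inequality replaces the redistribution argument of \citet[Propositions~4 and~5]{GT16}.

\begin{proposition}\label{prop:greedy}
Under these assumptions every strategy satisfies $\rev_\OO(\sigma)\leq(\frac nm-1)T$, with equality exactly when $\sigma$ is greedy.
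\end{proposition}

\begin{proof}
Put $t=m\,\big(\orat(\eval^\sigma)-\orat(\eval)\big)$. The sum of the evaluations grows by at most $|\sigma|$ and the number of voters does not fall, so $t\leq|\sigma|$. Equality holds exactly when $\sigma$ is efficient and voter-only: an overpayment makes the sum grow by less, and a new voter enlarges the denominator of a positive average. Moreover $|\sigma|\leq b$, and $t\leq D$ because ratings are at most $1$. Hence $t\leq T$ and
\[
\rev_\OO(\sigma)=\Big(\frac nm-1\Big)t-(|\sigma|-t)\leq\Big(\frac nm-1\Big)T,
\]
with equality exactly when $|\sigma|=t=T$.
\end{proof}

\section{Bribes under $\prat$}\label{sec:personalised}

We first prove the main theorem, and then adapt its proof to abstentions.

\subsection{All vote, unknown network}

\begin{theorem}\label{thm:main}
Let $V=C$, and let the positions or the network be unknown. Then every strategy $\sigma$ satisfies
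\[
\EE[\rev_\PP(\sigma)]=-\sum_{c\in C}\max\{0,\ \eval(c)+\sigma(c)-1\}.
\]
Thus efficient strategies have expected revenue $0$, all others have negative expected revenue, and $\prat$ is bribery-proof.
\end{theorem}

\begin{proof}
Fix the network, and let $x$ be $\eval$ or $\eval^\sigma$. The occupant of each position is a uniformly random customer, whose evaluation has expectation $\frac1n\sum_c x(c)$. The rating shown at $p$ averages these evaluations over the fixed set of positions $N(p)$, so it has the same expectation. The $n$ ratings therefore have expected sum $\sum_c x(c)$, and
\[
\EE[\rev_\PP(\sigma)]=\sum_{c\in C}\big(\eval^\sigma(c)-\eval(c)-\sigma(c)\big).
\]
By the definition of $\eval^\sigma$ this is the stated value. It does not depend on the network, so it is also the expectation when the network is random.
\end{proof}

Proposition~10 of \citet{GT16} is worded as giving expected revenue $0$ for all strategies. Efficiency is implicit there, since the proof invokes a formula for efficient strategies. It is also needed: if all evaluations are $1$, any bribe is a pure loss. Theorem~\ref{thm:main} contains that proposition, so understood, and their Corollary~11 for all strategies.

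To see what has been saved, recall the original argument. It assigns to each position the influence weight $w_p=\sum_{q\in N(p)}1/|N(q)|$. It then expresses income through these weights by double counting (Lemma~6) and derives a weighted formula for revenue (Proposition~8). After reducing to bribes of a single customer and averaging over permutations, it concludes with the identity $\sum_p w_p=n$, a second double count. Of these steps we keep only the averaging. Performed first, it gives all positions the same expected evaluation, and nothing is left to weigh.

In particular we never use the symmetry of the network or the size of a neighbourhood. The proof applies unchanged to directed networks, and to any rule that shows at each position a fixed convex combination of the evaluations at the various positions.

\subsection{Non-voters, unknown positions}

For $V\neq C$, \citet[Section~4.4]{GT16} give a three-customer example of a bribe that is profitable in expectation. They ask which networks allow such bribes, and with what expected revenue. Since ratings must be defined, we assume in this subsection that an admissible placement exists and that \emph{$\rho$ is uniform over the admissible placements}. In their example this is the uniform distribution over all placements.

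\begin{proposition}\label{prop:transfer}
If $\sigma$ is voter-only, or if every placement is admissible, then $\EE[\rev_\PP(\sigma)]=\rev_\OO(\sigma)$.
\end{proposition}

\begin{proof}
Let $x$ be $\eval$ or $\eval^\sigma$, and let $U\supseteq V$ be its set of voters. Permuting the members of $U$ among their positions preserves admissibility: in the first case $U=V$, and in the second there is nothing to check. Hence, conditionally on the set $W=\rho^{-1}(U)$, the occupant of each position in $W$ is uniform in $U$ and has expected evaluation $\orat(x)$. The rating shown at $p$ is an average over the now fixed, non-empty set $N(p)\cap W$, so its conditional expectation is $\orat(x)$ too. Averaging over $W$ and summing over $p$ gives expected income $n\,\orat(x)$, for both choices of $x$.
\end{proof}

\begin{corollary}\label{cor:nonvoters}
Let $V\neq C$. Every efficient voter-only strategy has expected revenue $(n/|V|-1)\,|\sigma|$. If $\Val=[0,1]$, then $\prat$ is bribery-proof if and only if $\orat(\eval)\in\{0,1\}$.
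\end{corollary}

\begin{proof}
Such a strategy raises $\orat$ by $|\sigma|/|V|$, so the formula follows from Proposition~\ref{prop:transfer}. Suppose $0<\orat(\eval)<1$. Some voter has a positive evaluation, which makes the budget positive in each of the finitely many admissible placements. Some voter has an evaluation below $1$, and a small enough payment to that voter is affordable, efficient and profitable. If $\orat(\eval)=0$ the budget is $0$. If $\orat(\eval)=1$ no rating can rise.
\end{proof}

Under this belief, then, the shape of the network plays no part in either conclusion of the corollary.

\begin{example}
Take a path on three positions, two voters with evaluation $0.2$, and a bribe of $0.2$ to one of them. Corollary~\ref{cor:nonvoters} gives expected revenue $0.1$. This is the mean of the values $0.2$, $0$ and $0.1$ found case by case in Example~4 of \citet{GT16}.
\end{example}

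The hypothesis of Proposition~\ref{prop:transfer} cannot simply be dropped.

\begin{example}\label{ex:fail}
On the same path, let there be a single voter, with evaluation $\frac12$. Admissibility puts this voter in the middle. Paying $1$ to a non-voter produces the personalised ratings $\frac34,\frac34,\frac12$ and the objective rating $\frac34$. Hence $\EE[\rev_\PP(\sigma)]=-\frac12$, whereas $\rev_\OO(\sigma)=-\frac14$.
\end{example}

\section{Boundaries of the argument}\label{sec:boundaries}

The proof of Theorem~\ref{thm:main} uses only that each position, taken alone, has a uniformly random occupant. A random cyclic shift of a single placement would do. No weaker condition gives the same guarantee.

\begin{proposition}
Let $n\geq3$ and fix any distribution over placements. Then $\prat$ is bribery-proof for all networks and all evaluations with $V=C$ if and only if $\Pr[\rho(p)=c]=\frac1n$ for all $p$ and $c$.
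\end{proposition}

\begin{proof}
Sufficiency is the proof of Theorem~\ref{thm:main}. If the condition fails, there are $p$ and $c$ with $\pi=\Pr[\rho(p)=c]>\frac1n$. Take the star centred at $p$, let $c$ have evaluation $0$ and everyone else $1$, and let $\sigma$ pay $1$ to $c$ alone. The income rises to $n$. The increase is $\frac1n+\frac{n-1}2$ if $c$ is at the centre, and $\frac1n+\frac12$ otherwise. Both amounts are at most $n-1$, so the budget is always at least $1$. Finally,
\[
\EE[\rev_\PP(\sigma)]=\frac1n+\frac12+\pi\,\frac{n-2}2-1=\frac{n-2}2\Big(\pi-\frac1n\Big)>0.\qedhere
\]
\end{proof}

\section{Conclusive remarks}\label{sec:conclusions}

When all customers vote and are placed uniformly at random, the personalised rating equals the objective rating in expectation, and so inherits its resistance to bribery. With abstentions and a uniform admissible placement, it also inherits the objective rating's exposure to bribes paid to voters.

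Influence weights remain the natural tool when positions are known, and we have not revisited the results of \citet{GT16} for that case. We also leave open the expected revenue from recruiting new voters when only some placements are admissible, where Example~\ref{ex:fail} shows that the two systems can differ.

\end{document}
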